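# A Short Derivation of the Distributions of Fisher Information and the Cramér–Rao Bound after Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pakrooh, Pezeshki, Scharf, Cochran, and Howard showed that compression by a right-unitarily invariant random matrix gives the normalized Fisher information matrix a complex matrix beta distribution. We give a short, self-contained proof of this theorem by adding one parameter at a time. The new row of the information matrix is determined by a single uniformly distributed unit vector. The two determinants in the density arise as the squared lengths of two components of that vector. The proof uses no Wishart distribution, no Haar measure on matrices, and no change of variables between matrices. It covers all invariant compressors at once and produces the normalizing constant. The distribution of the Cramér–Rao bound (CRB) is read off from the same calculation.

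**Index Terms.** Compressed sensing, Cramér–Rao bound, Fisher information, matrix beta distribution, Schur complement.

## I. Introduction

In radar, sonar, and imaging, noisy data are often reduced to a few random linear combinations before parameters are estimated. Pakrooh *et al.* [1] determined the exact cost of this reduction for parameters in the mean of a complex normal vector. The normalized Fisher information matrix has a matrix beta distribution, and the ratio of the CRBs before and after compression has a scalar beta distribution. Both depend only on the dimensions of the problem.

The derivation in [1] starts from the complex Wishart density and applies a theorem of Srivastava [2] on densities of Gram matrices. Two further cited results are needed to pass to non-Gaussian compressors and to obtain the CRB. This raises a question: *Can the matrix beta law be derived directly from the geometry of the problem, without first knowing another matrix distribution?* We show that it can, using only the distribution of a random point on a sphere.

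The underlying law, that of a corner of a random projection, has several other derivations. Eaton [3, Ch. 7] treats blocks of random orthogonal matrices by invariance. Collins [4] identifies the corner with a ratio of Wishart matrices, a description also used recently by Epperly and Webber [5]. Forrester [6] gives a version of that argument, along with derivations by metric forms and by Ingham–Siegel integrals. The Wishart ratio argument is the simplest earlier proof we know, and we compare it with ours in Section II.

Our ingredients have precedents. Adding one column at a time is a classical way to obtain the Wishart density; see Bartlett [7] and Ghosh and Sinha [8]. The subspace splitting we use is an elementary case of the geometry of two subspaces [9]. The closest calculations are those of Kshirsagar [10] and of Dette and Tomecki [11], who take the matrix beta density as given and factor it into distributions of ratios of minors. We work in the opposite direction, obtaining the factors from the projection and multiplying them to get the density. Our contribution is this derivation. The distributions themselves are known.

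## II. Problem statement

Let $\mathbf y\sim\mathcal{CN}(\mathbf x(\boldsymbol\theta),\sigma^2\mathbf I_n)$, and let $\mathbf G\in\mathbb C^{n\times p}$, of rank $p$, have columns $\partial\mathbf x/\partial\theta_i$. The compressed measurement is $\boldsymbol\Phi\mathbf y$, where $\boldsymbol\Phi\in\mathbb C^{m\times n}$. As in [1], the Fisher information matrices before and after compression are

$$
\mathbf J=\sigma^{-2}\mathbf G^H\mathbf G,\qquad 
\hat{\mathbf J}=\sigma^{-2}\mathbf G^H\mathbf P\mathbf G,\qquad 
\mathbf P=\boldsymbol\Phi^H(\boldsymbol\Phi\boldsymbol\Phi^H)^{-1}\boldsymbol\Phi, \tag{1}
$$

and the CRBs are the diagonal entries of their inverses. (For real parameters the usual information matrix is $2\,\mathrm{Re}\,\mathbf J$. All statements here, like those of [1], concern the Hermitian matrices in (1).)

We assume that $\boldsymbol\Phi$ has rank $m$ almost surely, and that $\boldsymbol\Phi\mathbf U$ has the same distribution as $\boldsymbol\Phi$ for every fixed unitary $\mathbf U$. This includes i.i.d. $\mathcal{CN}(0,1)$ entries and every density of the form $g(\boldsymbol\Phi\boldsymbol\Phi^H)$, but $\boldsymbol\Phi$ need not have a density. We take $p\le m\le n-p$, the range in which the matrix beta density exists.

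We write $|\mathbf A|$ for the determinant and $\langle\mathbf A\rangle$ for the column space of $\mathbf A$. Densities of Hermitian matrices refer to Lebesgue measure on the diagonal entries and on the real and imaginary parts of the entries above the diagonal. The complex matrix beta distribution $\mathbb CB^I_p(m,n-m)$ has density

$$
f_p(\mathbf W)=c_p\,|\mathbf W|^{m-p}\,|\mathbf I-\mathbf W|^{n-m-p},\qquad \mathbf 0\prec\mathbf W\prec\mathbf I, \tag{2}
$$

where

$$
c_p=\prod_{k=0}^{p-1}\frac{\Gamma(n-k)}{\pi^k\,\Gamma(m-k)\,\Gamma(n-m-k)}
=\frac{\tilde\Gamma_p(n)}{\tilde\Gamma_p(m)\,\tilde\Gamma_p(n-m)} \tag{3}
$$

and $\tilde\Gamma_p(x)=\prod_{k=0}^{p-1}\pi^k\Gamma(x-k)$. We do not assume that (2) integrates to one, since the proof will show it. For $p=1$, (2) is the scalar beta density $B^I(m,n-m)$.

**Remark 1:** The Wishart ratio proof [4], [6] has three stages.

1. Establish the Wishart density, including the multivariate gamma integral if the constant is wanted.
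2. For independent Wishart matrices $\mathbf A$ and $\mathbf B$, change variables to $\mathbf S=\mathbf A+\mathbf B$ and $\mathbf S^{-1/2}\mathbf A\mathbf S^{-1/2}$, and integrate out $\mathbf S$.
3. Identify this ratio with the corner of a projection, using a polar or singular value decomposition of a Gaussian matrix.

The CRB then needs a separate result on inverse beta matrices. The proof below is a single induction, comparable in size to an inductive proof of the first stage alone. The other stages do not occur. The only integral evaluated is Euler's gamma integral, and every change of variables is composed of shifts and linear maps of a single vector.

## III. Distribution of the Fisher information matrix after compression

The normalized Fisher information matrix is

$$
\mathbf W=\mathbf J^{-1/2}\hat{\mathbf J}\mathbf J^{-1/2}=\mathbf H^H\mathbf P\mathbf H, \tag{4}
$$

where $\mathbf H=\mathbf G(\mathbf G^H\mathbf G)^{-1/2}$ has orthonormal columns. We use Hermitian square roots. Another choice would only replace $\mathbf H$ by another matrix with orthonormal columns. The main result of [1] is the following.

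**Theorem 1:** *For every fixed $\mathbf H\in\mathbb C^{n\times p}$ with orthonormal columns, $\mathbf W=\mathbf H^H\mathbf P\mathbf H$ has density $f_p$.*

*Proof:* Replacing $\boldsymbol\Phi$ by $\boldsymbol\Phi\mathbf U$ replaces $\mathbf P$ by $\mathbf U^H\mathbf P\mathbf U$, and any two choices of $\mathbf H$ differ by a unitary factor on the left. So the distribution of $\mathbf W$ does not depend on $\mathbf H$. We may therefore also choose $\mathbf H$ at random, independently of $\mathbf P$.

We use induction on $p$ and put $k=p-1$. For $k=0$, empty blocks are omitted and empty determinants, $c_0$, and $f_0$ all equal $1$, so the argument includes the base case.

Fix $\mathbf K\in\mathbb C^{n\times k}$ with orthonormal columns. Let $\mathbf h$ be uniform on the unit sphere of $\langle\mathbf K\rangle^\perp$ and independent of $\mathbf P$, and take $\mathbf H=[\mathbf K\,|\,\mathbf h]$. Then

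$$
\mathbf W=\begin{bmatrix}\mathbf V&\mathbf w\\ \mathbf w^H&t\end{bmatrix},\qquad 
\mathbf V=\mathbf K^H\mathbf P\mathbf K,\quad \mathbf w=\mathbf K^H\mathbf P\mathbf h,\quad t=\mathbf h^H\mathbf P\mathbf h. \tag{5}
$$

By the induction hypothesis, $\mathbf V$ has density $f_k$. In particular, $\mathbf 0\prec\mathbf V\prec\mathbf I$ almost surely. Now condition on $\mathbf P$, so that only $\mathbf h$ is random, and split $\langle\mathbf K\rangle^\perp$ into three orthogonal parts.

*The part kept by the compressor.* Let $\mathcal E=\langle\mathbf K\rangle^\perp\cap\langle\mathbf P\rangle$. This is the orthogonal complement of $\langle\mathbf P\mathbf K\rangle$ in $\langle\mathbf P\rangle$, and $\mathbf P\mathbf K$ has Gram matrix $\mathbf V$. Hence $\dim\mathcal E=m-k$, and the projection onto $\mathcal E$ is $\mathbf P-\mathbf P\mathbf K\mathbf V^{-1}\mathbf K^H\mathbf P$. The component of $\mathbf h$ in $\mathcal E$ therefore has squared length

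$$
a=t-\mathbf w^H\mathbf V^{-1}\mathbf w=\frac{|\mathbf W|}{|\mathbf V|}. \tag{6}
$$

*The part removed by the compressor.* Let $\mathcal F=\langle\mathbf K\rangle^\perp\cap\langle\mathbf I-\mathbf P\rangle$. The same reasoning with $\mathbf I-\mathbf P$ gives $\dim\mathcal F=n-m-k$.

*The remaining $k$ dimensions.* The columns of $\mathbf N=(\mathbf I-\mathbf K\mathbf K^H)\mathbf P\mathbf K$ lie in $\langle\mathbf K\rangle^\perp$, and $\mathbf N^H\mathbf N=\mathbf V-\mathbf V^2\succ\mathbf 0$. For $\mathbf v\in\langle\mathbf K\rangle^\perp$ we have $\mathbf N^H\mathbf v=\mathbf K^H\mathbf P\mathbf v$. This vanishes on $\mathcal E$ and on $\mathcal F$, and it equals $\mathbf w$ at $\mathbf v=\mathbf h$. So the columns of $\mathbf N(\mathbf V-\mathbf V^2)^{-1/2}$ form an orthonormal basis of the remaining part, and the coordinates of $\mathbf h$ along this basis are

$$
\mathbf z=(\mathbf V-\mathbf V^2)^{-1/2}\,\mathbf w. \tag{7}
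$$

Since $(\mathbf V-\mathbf V^2)^{-1}=\mathbf V^{-1}+(\mathbf I-\mathbf V)^{-1}$, the component of $\mathbf h$ in $\mathcal F$ has squared length

$$
b=1-a-\|\mathbf z\|^2=1-t-\mathbf w^H(\mathbf I-\mathbf V)^{-1}\mathbf w=\frac{|\mathbf I-\mathbf W|}{|\mathbf I-\mathbf V|}. \tag{8}
$$

The joint distribution of these components is given by a standard fact about spheres, which we prove for completeness.

**Lemma 1:** *Let $(\mathbf h_1,\mathbf h_2,\mathbf z)$ be uniform on the unit sphere of $\mathbb C^r\times\mathbb C^s\times\mathbb C^k$, where $r,s\ge1$ and $k\ge0$. Put $a=\|\mathbf h_1\|^2$ and $b=1-a-\|\mathbf z\|^2$. Then $(a,\mathbf z)$ has density*

$$
\frac{\Gamma(r+s+k)}{\pi^k\,\Gamma(r)\,\Gamma(s)}\;a^{r-1}b^{s-1},\qquad a>0,\ b>0. \tag{9}
$$

*Proof of Lemma 1:* Generate the point by normalizing a standard complex normal vector $(\boldsymbol\xi_1,\boldsymbol\xi_2,\boldsymbol\zeta)$, and let $\rho$ be the squared length of that vector. The gamma variables $\alpha=\|\boldsymbol\xi_1\|^2$ and $\beta=\|\boldsymbol\xi_2\|^2$, together with $\boldsymbol\zeta$, have joint density $\alpha^{r-1}\beta^{s-1}e^{-\rho}/(\pi^k\Gamma(r)\Gamma(s))$. Replace the variable $\beta$ by its shift $\rho=\alpha+\beta+\|\boldsymbol\zeta\|^2$. At fixed $\rho$, substitute $\alpha=\rho a$ and $\boldsymbol\zeta=\sqrt\rho\,\mathbf z$. This has Jacobian $\rho^{k+1}$ and gives $\beta=\rho b$. The factor involving $\rho$ is now $\rho^{r+s+k-1}e^{-\rho}$, which integrates to $\Gamma(r+s+k)$. $\square$

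Apply Lemma 1 with $r=m-k$ and $s=n-m-k$. By (3), the constant in (9) is $c_p/c_k$.

Equations (6) and (7) define a bijection $(t,\mathbf w)\mapsto(a,\mathbf z)$ of $\mathbb R\times\mathbb C^k$. It shifts $t$ and then applies a complex linear map to $\mathbf w$, so its real Jacobian is $|(\mathbf V-\mathbf V^2)^{-1/2}|^2=1/(|\mathbf V|\,|\mathbf I-\mathbf V|)$. By (6) and (8), $a$ and $b$ are Schur complements in $\mathbf W$ and $\mathbf I-\mathbf W$, so the region $a,b>0$ is exactly $\mathbf 0\prec\mathbf W\prec\mathbf I$. On this region, the density of $(t,\mathbf w)$ given $\mathbf P$ is

$$
\frac{c_p}{c_k}
\left(\frac{|\mathbf W|}{|\mathbf V|}\right)^{m-p}
\left(\frac{|\mathbf I-\mathbf W|}{|\mathbf I-\mathbf V|}\right)^{n-m-p}
\frac{1}{|\mathbf V|\,|\mathbf I-\mathbf V|}
=\frac{f_p(\mathbf W)}{f_k(\mathbf V)}. \tag{10}
$$

This depends on $\mathbf P$ only through $\mathbf V$, so it is also the density of $(t,\mathbf w)$ given $\mathbf V$. Multiplying by $f_k(\mathbf V)$ shows that $\mathbf W$ has density $f_p$. This proves Theorem 1. $\blacksquare$

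The variable $a$ in this proof already describes the loss in the CRB.

**Corollary 1:** *For every fixed nonzero $\mathbf q\in\mathbb C^p$,*

$$
\frac{\mathbf q^H\mathbf J^{-1}\mathbf q}{\mathbf q^H\hat{\mathbf J}^{-1}\mathbf q}\sim B^I(m-p+1,\;n-m). \tag{11}
$$

*In particular, this is the distribution of $(\mathbf J^{-1})_{ii}/(\hat{\mathbf J}^{-1})_{ii}$.*

*Proof:* The ratio equals $1/(\mathbf u^H\mathbf W^{-1}\mathbf u)$, where $\mathbf u$ is the unit vector along $\mathbf J^{-1/2}\mathbf q$. Let $\mathbf R$ be unitary with last column $\mathbf u$. Replacing $\mathbf H$ by $\mathbf H\mathbf R$ shows that $\mathbf R^H\mathbf W\mathbf R$ has the same distribution as $\mathbf W$. The ratio is therefore distributed as $1/(\mathbf W^{-1})_{pp}=|\mathbf W|/|\mathbf V|=a$.

Given $\mathbf P$, the variable $a$ is the squared length of the projection of a uniform unit vector in dimension $n-p+1$ onto a subspace of dimension $m-p+1$. Lemma 1, with no third block, gives (11). $\blacksquare$

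The remaining results of [1] follow quickly.

**Remark 2:** Theorem 1 with $p=1$ says that $\mathbf v^H\mathbf P\mathbf v\sim B^I(m,n-m)$ for every unit vector $\mathbf v$. With $\mathbf v$ along $\mathbf x(\boldsymbol\theta)-\mathbf x(\boldsymbol\theta')\neq\mathbf 0$, this quadratic form is the ratio of the Kullback–Leibler divergences after and before compression. Taking means for all $\mathbf v$ gives $E[\mathbf P]=\frac mn\mathbf I$, and hence $E[\hat{\mathbf J}]=\frac mn\mathbf J$.

**Remark 3:** The beta variable in (11) satisfies $E[a^{-1}]=\frac{n-p}{m-p}$ for $m>p$, and $E[a^{-2}]=\frac{(n-p)(n-p-1)}{(m-p)(m-p-1)}$ for $m>p+1$. Since $\mathbf q$ is arbitrary, in these respective ranges

$$
E[\hat{\mathbf J}^{-1}]=\frac{n-p}{m-p}\,\mathbf J^{-1},\qquad 
\operatorname{var}\big[(\hat{\mathbf J}^{-1})_{ii}\big]=\frac{(n-m)(n-p)}{(m-p-1)(m-p)^2}\,\big((\mathbf J^{-1})_{ii}\big)^2. \tag{12}
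$$

**Remark 4:** Theorem 1 can be restated without the normalization. For $\mathbf S\succ\mathbf 0$, the map $\mathbf X\mapsto\mathbf S\mathbf X\mathbf S$ on Hermitian matrices has Jacobian $|\mathbf S|^{2p}$. Indeed, unitary conjugation preserves volume, and for diagonal $\mathbf S$ the $(i,j)$ entry is multiplied by $s_is_j$. Taking $\mathbf S=\mathbf J^{1/2}$ shows that $\hat{\mathbf J}$ has density

$$
c_p\,|\mathbf J|^{p-n}\,|\hat{\mathbf J}|^{m-p}\,|\mathbf J-\hat{\mathbf J}|^{n-m-p},\qquad \mathbf 0\prec\hat{\mathbf J}\prec\mathbf J. \tag{13}
$$

The derivative of inversion at $\mathbf X$ is $\mathbf D\mapsto-\mathbf X^{-1}\mathbf D\mathbf X^{-1}$. Hence $\mathbf X=\hat{\mathbf J}^{-1}$ has density

$$
c_p\,|\mathbf J|^{p-n}\,|\mathbf X|^{-n}\,|\mathbf J\mathbf X-\mathbf I|^{n-m-p},\qquad \mathbf X\succ\mathbf J^{-1}. \tag{14}
$$

**Remark 5:** The eigenvalue distribution follows, as in [1], from a classical formula [12] that is used nowhere else in this paper. If a $p\times p$ Hermitian random matrix has a density $\varphi$ depending only on its eigenvalues, then its ordered eigenvalues have density $\frac{\pi^{p(p-1)}}{\tilde\Gamma_p(p)}\,\varphi\,\prod_{i<j}(\lambda_i-\lambda_j)^2$. For $\mathbf W$ this gives

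$$
\frac{\pi^{p(p-1)}c_p}{\tilde\Gamma_p(p)}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^p\lambda_i^{m-p}(1-\lambda_i)^{n-m-p},\qquad 1>\lambda_1>\dots>\lambda_p>0. \tag{15}
$$

## IV. Numerical results

We evaluate the formulas in two cases. The first is an independent check of the constant. For $n=4$ and $m=p=2$, Theorem 1 says that $\mathbf W$ is uniform on $\mathbf 0\prec\mathbf W\prec\mathbf I$ with density $c_2=12/\pi$. If the diagonal entries are $x$ and $y$, the off-diagonal entry ranges over a disc of squared radius $\min\{xy,(1-x)(1-y)\}$. The region therefore has volume

$$
2\pi\int_0^1\!\!\int_0^{1-x}xy\,dy\,dx=\frac{\pi}{12},
$$

as required.

The second is the direction of arrival example of [1], with $n=128$, $m=64$, and $p=2$. The three subspaces in the last induction step have dimensions $63$, $63$, and $1$. The CRB ratio is distributed as the energy of a random unit vector in the first of them, which is $B^I(63,64)$. By (12), compression multiplies the CRB by a factor with mean $63/31\approx2.03$ and standard deviation approximately $0.185$.

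## V. Conclusion

We have derived the matrix beta law for compressed Fisher information from the distribution of one random unit vector, for every full-rank right-unitarily invariant compressor and all $p\le m\le n-p$. Each new parameter direction splits into a part that the compressor keeps, a part that it removes, and a part that couples to the earlier parameters. The first two supply the factors $|\mathbf W|^{m-p}$ and $|\mathbf I-\mathbf W|^{n-m-p}$, and the third supplies the Jacobian that closes the induction. The energy in the first part is the ratio of the CRBs before and after compression.
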